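# Counting What Is Left: A Short Correctness Proof for Mixed-Integer Optimization with Implicit Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt, Sirvent, and Wollner solve bounded mixed-integer problems with $p$ implicit equations, whose Lipschitz constants are known, by removing boxes around infeasible iterates. Their main theorem says that this method stops with an approximate global optimum or a correct indication of infeasibility. A second theorem bounds the number of iterations by an explicit number $N$. We prove both by one short induction: every cut keeps all feasible points and removes a rounded value from a finite set. The argument condenses their grid count and needs no subsequences, no construction of a cover, and no volume estimate. It also lowers the bound to $N-p+1$ completed iterations. This bound is attained whenever no variable range is an integer multiple of the corresponding mesh width.

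*Key words and phrases.* Mixed-Integer Nonlinear Optimization, Lipschitz Optimization, Finite Termination, Worst-Case Analysis.

## 1. Introduction

Many algorithms for mixed-integer nonlinear optimization solve a relaxation, cut off its solution, and repeat; see [1] for a survey. For convex constraints, the cuts come from gradients [3]. If a constraint function can only be evaluated, a Lipschitz constant can serve instead, since a nonzero function value certifies that a whole ball contains no zero. Such estimates go back to Piyavskii [9] and Shubert [11]. Related covering methods for mixed-integer problems are studied in [4].

Schmidt, Sirvent, and Wollner [10] apply this principle to implicit multivariate equations. Their analysis has three parts. Proposition 3.1 of [10] states that the cuts are valid. Theorem 3.3, the main theorem, is proved by contradiction: one selects a constraint that is violated infinitely often, extracts a convergent subsequence of the corresponding iterates, and shows that its members stay apart. Theorem 3.4 gives an iteration bound. Its proof subdivides the variable ranges, builds a cover by cubes, shows that no cube hosts two cuts for the same constraint, and sums over the constraints.

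Göß, Martin, Pokutta, and Sharma [6] treat general norms and compact domains. They prove correctness through accumulation points, and they bound the running time on infeasible problems through packing numbers and a volume estimate. Packing numbers are also used to analyze the Piyavskii–Shubert method [2]. Grübel, Krug, Schmidt, and Wollner [7] study a different algorithm, which subdivides boxes, and again give separate proofs for termination and for the iteration bound.

In this note we replace the three parts of the analysis in [10] by one induction whose step consists of two one-line implications. We round the points of the current relaxation and count the values that are left. Only two consecutive iterations are ever compared, and no auxiliary lemma is needed.

The closest earlier argument is the proof of [10, Theorem 3.4], which on its own already implies termination. Our mesh width is taken from there, as is the observation that a cut removes a whole cell: the fibers of our rounding maps are half-open versions of the cubes in [10]. We therefore claim a shorter proof, not a new geometric principle. Counting what is left, rather than what has been visited, also exposes a slack of $p-1$ in the known bound. Pairing an invariant with a decreasing integer is the classical technique of Floyd [5].

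Section 2 fixes the problem and the notion of solution. Section 3 contains the algorithm and the complete proof. Section 4, which is not needed for that proof, shows that the improved bounds are attained under a nonintegrality condition on the data. Section 5 concludes.

## 2. Problem Definition

Following [10], we study

$$\min_x \quad h^\top x \tag{1a}$$

$$\text{s.t.} \quad Ax \ge b, \quad x \in [\underline{x}, \bar{x}], \quad x \in \mathbb{R}^n \times \mathbb{Z}^m, \tag{1b}$$

$$F_i(x_{\mathrm{c}(i)}) = 0, \quad i \in [p] := \{1,\dots,p\}. \tag{1c}$$

The bounds $\underline{x} \le \bar{x}$ are finite, $p \ge 1$, and $x_{\mathrm{c}(i)}$ consists of the $n_i \ge 1$ continuous variables on which the real-valued function $F_i$ depends. We write $\mathcal{F}$ for the feasible set of (1) and $\mathcal{F}_0$ for the set defined by (1b) alone. A tolerance $\varepsilon > 0$ is fixed throughout.

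**Definition 2.1.** A point $x \in \mathcal{F}_0$ is *$\varepsilon$-feasible* if $|F_i(x_{\mathrm{c}(i)})| \le \varepsilon$ for all $i \in [p]$. It is an *approximate globally optimal point* if, in addition, $h^\top x \le h^\top y$ for all $y \in \mathcal{F}$.

Thus the tolerance affects only the nonlinear equations. No loss in the objective is allowed.

## 3. Algorithm

The method has the following information about the nonlinearities.

**Assumption 1.** *Each $F_i$ can be evaluated, and a constant $L_i > 0$ is known such that $|F_i(u) - F_i(v)| \le L_i \|u - v\|_\infty$ for all $u, v \in [\underline{x}_{\mathrm{c}(i)}, \bar{x}_{\mathrm{c}(i)}]$.*

In iteration $k$, it computes a solution $x^k$ of the master problem

$$\min \{h^\top x : x \in \mathcal{F}_k\}. \tag{2}$$

If $x^k$ violates the $i$th equation by more than $\varepsilon$, the open box with center $x^k_{\mathrm{c}(i)}$ and radius $|F_i(x^k_{\mathrm{c}(i)})|/L_i$ is removed from the domain of $F_i$. Equivalently, one adds the cut

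$$L_i \|x_{\mathrm{c}(i)} - x^k_{\mathrm{c}(i)}\|_\infty \ge |F_i(x^k_{\mathrm{c}(i)})|. \tag{3}$$

In this notation, Algorithm 1 of [10] reads as follows.

---

**Algorithm 1** (Schmidt, Sirvent, and Wollner)

For $k = 0, 1, 2, \dots$:

1. If $\mathcal{F}_k = \emptyset$, stop and report that (1) is infeasible.
2. Compute a global solution $x^k$ of (2).
3. Set $V_k := \{i \in [p] : |F_i(x^k_{\mathrm{c}(i)})| > \varepsilon\}$. If $V_k = \emptyset$, stop and return $x^k$.
4. Set $\mathcal{F}_{k+1} := \{x \in \mathcal{F}_k : x \text{ satisfies (3) for all } i \in V_k\}$.

---

Step 2 is well defined because $\mathcal{F}_k$ is closed and bounded. The master problem has a mixed-integer linear formulation [10, Lemma 3.2], but we do not use this fact. Let

$$\sigma^i := \bar{x}_{\mathrm{c}(i)} - \underline{x}_{\mathrm{c}(i)}, \qquad N_i := \prod_{j=1}^{n_i} \left( \left\lfloor \frac{L_i \sigma^i_j}{\varepsilon} \right\rfloor + 1 \right), \qquad N := \sum_{i \in [p]} N_i .$$

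The number $N$ is the bound of [10, Theorem 3.4].

**Theorem 3.1.** *Under Assumption 1, and for every choice of solutions in Step 2, Algorithm 1 stops either*

*(a) in an iteration $k \le N-p$ with an approximate globally optimal point of (1), or*

*(b) in an iteration $k \le N-p+1$ with a correct report that (1) is infeasible.*

*Proof.* Rounding down componentwise, define

$$r_i(x) := \left\lfloor \frac{L_i}{\varepsilon}\,(x_{\mathrm{c}(i)} - \underline{x}_{\mathrm{c}(i)}) \right\rfloor .$$

We claim that, in every iteration $k$ that is reached,

$$\mathcal{F} \subseteq \mathcal{F}_k \qquad \text{and} \qquad \sum_{i \in [p]} \#\, r_i(\mathcal{F}_k) \le N - k, \tag{4}$$

where $\#$ denotes cardinality. This holds for $k=0$, since on $\mathcal{F}_0$ the $j$th component of $r_i$ is an integer in $[0, L_i\sigma^i_j/\varepsilon]$.

Suppose that (4) holds and iteration $k$ does not stop. For $i \in V_k$ and $x \in \mathcal{F}_k$, Assumption 1 and the definition of $r_i$ give, respectively,

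$$\begin{aligned} F_i(x_{\mathrm{c}(i)}) = 0 \quad &\Longrightarrow \quad L_i \|x_{\mathrm{c}(i)} - x^k_{\mathrm{c}(i)}\|_\infty \ge |F_i(x^k_{\mathrm{c}(i)})|, \\ r_i(x) = r_i(x^k) \quad &\Longrightarrow \quad L_i \|x_{\mathrm{c}(i)} - x^k_{\mathrm{c}(i)}\|_\infty < \varepsilon < |F_i(x^k_{\mathrm{c}(i)})|. \end{aligned}$$

By the first line, $\mathcal{F} \subseteq \mathcal{F}_{k+1}$. By the second, the value $r_i(x^k) \in r_i(\mathcal{F}_k)$ is missing from $r_i(\mathcal{F}_{k+1})$. Since $V_k \ne \emptyset$ and $\mathcal{F}_{k+1} \subseteq \mathcal{F}_k$, the sum drops by at least one. This proves (4).

If $\mathcal{F}_k \ne \emptyset$, the sum in (4) is at least $p$, so $k \le N-p$. Hence the algorithm stops within the stated bounds. If it stops in Step 1, then $\mathcal{F} \subseteq \mathcal{F}_k = \emptyset$. If it stops in Step 3, then $x^k$ is $\varepsilon$-feasible and minimizes $h^\top x$ over $\mathcal{F}_k \supseteq \mathcal{F}$. □

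The final value of $k$ is the number of completed iterations, and $N-p+1 \le N$. Thus Theorem 3.1 contains Theorems 3.3 and 3.4 of [10]. If the stopping iteration is counted as well, the total is still at most $N$, except possibly when $p=1$ and infeasibility is reported. In that case $N+1$ master problems can indeed be needed; see Proposition 4.1.

*Remark 3.2.* The induction remains valid if, at any stage, $\mathcal{F}_k$ is intersected with a further closed set containing $\mathcal{F}$, because this preserves (4). In particular, the theorem covers the initial sampling of [10, Remark 3.5], as well as additional cuts (3) for violations of at most $\varepsilon$.

*Remark 3.3.* We have made explicit two conventions that the preprint version of [10] leaves implicit.

First, the Lipschitz constants refer to the maximum norm, which defines the removed boxes. Euclidean constants do not suffice. If one minimizes $-x_1-x_2$ on $[0,1]^2$ subject to $\|x\|_2=0$, with $L_1=\varepsilon=1$, then the first cut removes the whole square, although the origin is feasible.

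Second, approximate optimality compares $x^k$ with the feasible points of (1). The algorithm need not minimize over all $\varepsilon$-feasible points. If one minimizes $x$ on $[0,1]$ subject to $x-1=0$, with $L_1=1$ and $\varepsilon=1/2$, then it returns $1$, although $1/2$ is $\varepsilon$-feasible.

## 4. Worst-Case Study

We now show that the count in (4) can be exact. Hard instances built on a grid are standard in Lipschitz optimization; see, e.g., [8]. Here we also arrange that, until the last iterate, only one equation is violated at a time.

**4.1. The Instances.** Let $p$, $\varepsilon$, and all $n_i$, $L_i$, $\sigma^i$ be given, and suppose that

$$L_i \sigma^i_j/\varepsilon \notin \mathbb{Z} \qquad \text{for all } i \in [p],\ j \in [n_i]. \tag{5}$$

Put $K^i := \lfloor L_i\sigma^i/\varepsilon \rfloor \in \mathbb{Z}^{n_i}$. By (5), there is an $\eta > \varepsilon$ such that all vectors $g^i := \sigma^i - \eta K^i/L_i$ are componentwise positive. The set

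$$G_i := \{ g^i + \eta t/L_i : t \in \mathbb{Z}^{n_i},\ 0 \le t \le K^i,\ t \ne 0 \} \subseteq [0,\sigma^i]$$

has $N_i - 1$ elements, contains neither $0$ nor $g^i$, and satisfies

$$L_i\|u - w\|_\infty \ge \eta \qquad \text{for all } u \in G_i \text{ and } w \in G_i \cup \{0, g^i\} \text{ with } w \ne u. \tag{6}$$

Let $T := N-p$. Exactly $T$ vectors $y=(y^1,\dots,y^p)$ have one block $y^i$ in $G_i$ and all other blocks zero. List them as $v^0,\dots,v^{T-1}$. We choose a last vector $v^T$ and a number $\alpha$ in one of two ways:

$$\text{(A)}\quad v^T := 0,\ \ \alpha := 0; \qquad\qquad \text{(B)}\quad v^T := (g^1,\dots,g^p),\ \ \alpha := \varepsilon .$$

In both cases we consider

$$\begin{aligned} \min_{y,z} \quad & \sum_{s=0}^T s z_s \\ \text{s.t.} \quad & y = \sum_{s=0}^T z_s v^s, \quad \sum_{s=0}^T z_s = 1, \quad z \in \{0,1\}^{T+1}, \\ & y^i \in [0,\sigma^i], \quad F_i(y^i) := \min\{\eta,\ \alpha + L_i\|y^i\|_\infty\} = 0, \quad i \in [p]. \end{aligned} \tag{7}$$

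This problem has the form (1) and satisfies Assumption 1 with the prescribed constants.

**4.2. Results.** The two choices attain the two bounds of Theorem 3.1.

**Proposition 4.1.** *Suppose that (5) holds and apply Algorithm 1 to (7). In case (A), it returns a point in iteration $N-p$. In case (B), it reports infeasibility in iteration $N-p+1$.*

*Proof.* We identify $\mathcal{F}_0$ with $\{v^0,\dots,v^T\}$, where $v^s$ has objective value $s$. We show by induction that $\mathcal{F}_k = \{v^k,\dots,v^T\}$ for $k \le T$.

If this holds for some $k<T$, then $v^k$ is the unique solution of the master problem. Let $u \in G_i$ be its nonzero block. Taking $w=0$ in (6) gives $F_i(u)=\eta>\varepsilon$, while all other constraint functions have the value $\alpha \le \varepsilon$. The only cut is therefore $L_i\|y^i-u\|_\infty \ge \eta$. It removes $v^k$. By (6), it keeps each later vector, whose $i$th block lies in $G_i \cup \{0,g^i\}$ and differs from $u$.

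Hence iteration $T$ is reached with $\mathcal{F}_T=\{v^T\}$. In case (A), this point is feasible and is returned. In case (B), we have $F_1(g^1)>\varepsilon$, so $v^T$ is cut off and $\mathcal{F}_{T+1}=\emptyset$. □

## 5. Conclusion

Correctness, finite termination, and the iteration bound for the method of Schmidt, Sirvent, and Wollner all follow from (4). Under condition (5), the resulting bounds are the best possible in terms of the variable ranges, the Lipschitz constants, and the tolerance. Better guarantees for this method must then use more information about the instance. We close with two questions that this note does not address.

(1) The instances (7) need one binary variable per iterate. How close to the bound can one come with a small linear part and unique master solutions?

(2) The induction can be started from $\sum_i \#\, r_i(\mathcal{F}_0)$ instead of $N$. For which network models, such as those of gas transport, is this number much smaller?
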